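# A Cut Deck with Jokers: The Exact Worst-Case Loss of Riffle-Shuffle Diffusion with Generalized Plackett–Luce Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

SymmetricDiffusers learns a distribution over $S_n$ by riffle shuffling the data and fitting generalized Plackett–Luce (GPL) reverse transitions with a variational loss. Chains of GPL transitions can represent every distribution. We show that this expressiveness gives no worst-case guarantee for the loss. For all large $n$, we construct a target supported on polynomially many permutations for which the infimum of the loss, over all denoising schedules and all GPL denoisers, is exactly $\log n!$. This is the value of uniform guessing, while denoisers with arbitrary prefix-dependent scores achieve $O(\log n)$. For the uniform distribution on the $n$ rotations of one tour, we determine the optimal loss to leading order as a function of the number of reverse steps. It is $(1-o(1))\log n!$ with $o(\log n)$ steps and $(\frac12+o(1))\log n!$ with unlimited steps. On this target, if the last reverse step merges at least $\log_2(2n)$ shuffles and is trained to optimality, a sample is a rotation of the tour with probability at most $n\,25^n/n!$.

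## 1 Introduction

Distributions over permutations arise in ranking, matching and routing. Zhang, Yang and Liao (2025) introduced SymmetricDiffusers, a diffusion model for such distributions. Its forward process is the riffle shuffle, its reverse transitions are GPL distributions, and a denoising schedule specifies how many shuffles each transition must undo. They proved that a chain of GPL transitions can produce any distribution over $S_n$, and they gave empirical rules for choosing the schedule.

However, the chain in their expressiveness proof is unrelated to the forward process, whereas training rewards a transition for reversing actual shuffles. It is therefore natural to ask how close the loss can come to the entropy of the data with an ideal network and an ideal schedule.

In this paper, we answer this question exactly in the worst case, for large $n$. Our target is an ordered deck, cut at a random place, with a constant number of jokers inserted at random. It has entropy $O(\log n)$, and one GPL transition (allowing scores $-\infty$) can generate it. Yet no schedule and no GPL denoiser brings the loss below $\log n!$ (Theorem 1). Equal scores approach $\log n!$ on every target, so the bound is sharp with no error term.

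Without jokers, the target is a tour with an unspecified starting city. For this target we find the leading-order trade-off between the loss and the number of steps (Theorem 2). Zhang et al. fix the starting city in their routing experiments as a simplification. Theorem 2 shows that this choice lowers the optimal loss from $(\frac12+o(1))\log n!$ to $0$. Finally, we show that the failure reaches the samples when the last step is long, as it is in their schedules for $n=100$ and $n=200$ (Theorem 3).

## 2 Related Works

**Riffle Shuffles and Cuts.** We use the geometric description and the transition formula of Bayer and Diaconis (1992). Fulman (2000) analyzed shuffles combined with cuts through cyclic descents. The joker-free case of our Lemma 7 and the count behind Eq. (11) are essentially in his Section 3. The link between descents and fractional parts goes back to Stanley (1977). Stark, Ganesh and O'Connell (2002) found the asymptotic entropy of repeated shuffles. We need a cruder bound that is uniform in the number of shuffles, and we prove it directly.

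**Plackett–Luce Models.** A single Plackett–Luce distribution is known to have limited expressiveness (Zhang et al., 2025; Batorski and Swoboda, 2026; Min and Gomes, 2026). These results do not constrain chains of GPL transitions. He et al. (2026) introduced contextualized GPL denoisers, whose scores depend on the cards already chosen, and reported empirical gains. For the riffle-shuffle loss, Theorem 1 separates the two classes by $O(\log n)$ against $\log n!$. We know of no earlier lower bound on this loss, beyond the entropy of the data, that holds for all schedules.

**Limits of Diffusion Models.** Li et al. (2024) showed that Gaussian reverse transitions can fit multimodal posteriors poorly. Lavenant and Zanella (2025) and Chen et al. (2025) studied optimal schedules for masked diffusion, and Huang (2026) studied parallel rounds for sampling uniform permutations. In these last three settings, the error vanishes once enough steps are allowed. In ours it survives every schedule.

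## 3 Limits of the Variational Loss on Finite Symmetric Groups

A *deck* $X=(X(1),\dots,X(n))$ is an ordering of $n$ distinct cards, and a *cut* is a cyclic rotation of a deck. We write $R_i(X)=\{X(i),\dots,X(n)\}$. Logarithms are natural, $H$ denotes entropy, and $\{z\}$ is the fractional part of a real number $z$.

### 3.1 The Forward Process

To perform a *$b$-shuffle* of $X$, draw $n$ independent uniform points of $[0,1)$ and assign them in increasing order to the cards of $X$. If card $j$ receives $x_j$, the new deck $Y$ lists the cards by increasing $y_j=\{bx_j\}$. Bayer and Diaconis (1992) proved that $t$ riffle shuffles have the law of one $2^t$-shuffle, and that

$$q_b(Y\mid X)=b^{-n}\binom{n+b-1-d}{n},\qquad d=\#\{i<n: X(i+1)\text{ precedes }X(i)\text{ in }Y\}.\tag{1}$$

Throughout, $b\ge2$ is a power of two. Let $h(b)$ be the entropy of $q_b(\cdot\mid X)$ and let $\Delta(b)=\log n!-h(b)$. Then $\Delta(b)\to0$ as $b\to\infty$ (Lemma 4). The forward process starts from the target, $X_0\sim\mu$, and $X_t$ is the deck after $t$ riffle shuffles.

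### 3.2 The Reverse Process and the Loss

A *GPL kernel* assigns to each input deck $Y$ a matrix of positive weights $w_{i,j}=e^{s_{i,j}}$ and outputs

$$p(X\mid Y)=\prod_{i=1}^n\frac{w_{i,X(i)}}{\sum_{j\in R_i(X)}w_{i,j}}.\tag{2}$$

The scores $s_{i,j}$ may be arbitrary functions of $Y$, so every network architecture is covered. Our lower bounds on the loss pass to pointwise limits of kernels, and hence to scores equal to $-\infty$.

A *schedule* is a list $0=t_0<\dots<t_k=T$. Step $\ell$ has its own kernel $p_\ell$ and undoes a $b_\ell$-shuffle, where $b_\ell=2^{t_\ell-t_{\ell-1}}$. With the uniform prior at time $T$, the loss of Zhang et al. (2025, Section 3.4) is

$$\mathcal L=\log n!-\sum_{\ell=1}^k\Big(h(b_\ell)-\mathbb E\big[-\log p_\ell(X_{t_{\ell-1}}\mid X_{t_\ell})\big]\Big).\tag{3}$$

We call the $\ell$-th summand the *gain* of step $\ell$. The schedule $[0,T]$ with $T\to\infty$ provides three reference values.

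- Equal scores give $\mathcal L=\log n!+\Delta(2^T)\to\log n!$ for every target.
- For a point mass, GPL kernels bring $\mathcal L$ arbitrarily close to $0$.
- If the scores in row $i$ may depend arbitrarily on $X(1),\dots,X(i-1)$, then $p_1(\cdot\mid Y)$ can approach $\mu$, and $\mathcal L$ approaches $H(\mu)$.

### 3.3 The Worst-Case Loss

Call $m$ of the cards *jokers*, and label the other $N=n-m$ *ordinary* cards by $\mathbb Z_N$. Let $\mu_{n,m}$ be uniform on the decks whose ordinary cards appear in the order $a,a+1,\dots,a+N-1$ for some $a\in\mathbb Z_N$. There are $n!/(N-1)!\le n^{m+1}$ such decks.

This target is easy to represent. Given a uniform deck, leave the jokers and the first ordinary card in place, and fill the other positions in cyclic order. This deterministic map is a limit of GPL kernels, and its output has law $\mu_{n,m}$. In contrast, we have the following result, proved in Appendix C.

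**Theorem 1.** *There is an absolute constant $m_0$ such that, for every fixed $m\ge m_0$ and all sufficiently large $n$, the following holds for the target $\mu_{n,m}$. Every schedule and every choice of GPL kernels satisfy*

$$\mathcal L\ \ge\ \log n!+10^{-4}\sum_{\ell=1}^k\min\Big\{n,\frac{n^3}{b_\ell^2}\Big\}.$$

*Hence the infimum of $\mathcal L$ over schedules and GPL kernels is exactly $\log n!$, the largest value it can take for any target.*

To see the mechanism, first take $m=0$ and one shuffle. The shuffled deck typically reveals two piles $A$ and $B$, and the clean deck is either $AB$ or $BA$. In the first half of the output, row $i$ must choose between the $i$-th card of $A$ and the $i$-th card of $B$. Both are still available, whichever pile is being dealt. The model therefore pays for the same bit about $n/2$ times, which is half the entropy of the shuffle. Jokers also make the depth reached in the current pile uncertain, and this removes the rest of the gain.

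### 3.4 Optimal Denoising Schedules for a Tour

The target $\mu_{n,0}$ is uniform on the $n$ rotations of one tour. Let $\Lambda(n,k)$ be the infimum of its loss over GPL kernels and schedules with at most $k$ steps. Define

$$\gamma(j)=j-2^{-j}\log_2\big((2^j)!\big),\qquad j=0,1,2,\dots,$$

and interpolate linearly between integers. Put $\Phi(\kappa)=\kappa\,\gamma(1/\kappa)$, with $\Phi(0)=0$ and $\Phi(\infty)=\frac12$.

**Theorem 2.** *If $k=k(n)\ge1$ and $k/\log_2n\to\kappa\in[0,\infty]$, then*

$$\Lambda(n,k)=\big(1-\Phi(\kappa)+o(1)\big)\log n!.$$

*With no limit on the number of steps, the infimum is $(\frac12+o(1))\log n!$.*

The proof is in Appendix D. Some values of the limit are listed below.

| $\kappa$ | $0$ | $1/4$ | $1/3$ | $1/2$ | $\ge1$ |
|---|---|---|---|---|---|
| $1-\Phi(\kappa)$ | $1$ | $0.691$ | $0.637$ | $0.573$ | $0.5$ |

### 3.5 Sampling from the Trained Model

A large variational loss does not by itself imply poor samples. The next result, proved in Appendix E, addresses samples directly and holds for every $n\ge2$.

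**Theorem 3.** *Let the target be $\mu_{n,0}$ and suppose that $2^{t_1}\ge2n$. The term of Eq. (3) involving $p_1$ has a minimizer among GPL kernels. For every such minimizer and every input $Y$,*

$$p_1(\operatorname{supp}\mu_{n,0}\mid Y)\le n\,25^n/n!.$$

*The same bound therefore holds for the output of the whole reverse process, whatever the other kernels are.*

For $n=100$ and the schedule $[0,8,10,15]$ of Zhang et al., the bound is below $10^{-16}$.

## 4 Conclusion

For large $n$, riffle-shuffle diffusion with GPL denoisers has the same worst-case optimal loss as uniform guessing, even on targets of polynomial support. Better networks and better schedules cannot change this, but prefix-dependent scores can. The tour example also shows that fixing a symmetry of the labels can change the optimal loss by order $n\log n$. It remains open how few jokers suffice in Theorem 1.

## Appendix A: The Entropy of a Shuffle

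**Lemma 4.** *Let $n\ge2$.*

1. *We have $n\log b-\log\binom{n+b-1}{n}\le h(b)\le n\log b$ and $\Delta(b)\le n^2/(2b)$.*
2. *If $b\ge n$, then $\Delta(b)\ge n^3/(1100\,b^2)$. If $b\le2n$, then $\Delta(b)\ge n/4400$.*

*Proof.* By Eq. (1), every positive value of $q_b$ lies between $b^{-n}$ and
$$b^{-n}\binom{n+b-1}{n}=\frac1{n!}\prod_{j<n}(1+j/b).$$
This gives part 1.

For part 2, let $\pi_i$ be the probability that the shuffle inverts $X(i)$ and $X(i+1)$. The quantity $\Delta(b)$ is the KL divergence of $q_b(\cdot\mid X)$ from the uniform law. Under the uniform law, the inversion indicators for odd $i$ are independent fair bits, and so are those for even $i$. Apply data processing, superadditivity of KL divergence from a product measure, and Pinsker's inequality to each family. Averaging the two bounds gives
$$\Delta(b)\ge\sum_{i<n}(\tfrac12-\pi_i)^2.$$

Let $u_0,\dots,u_n$ be the spacings of the $n$ points in $[0,1]$. Each has density $f(u)=n(1-u)^{n-1}$. We have $y_{X(1)}=\{bu_0\}$ and $y_{X(n)}=1-\{bu_n\}$. Also, $y_{X(i+1)}-y_{X(i)}$ equals $\{bu_i\}$ minus the $i$-th inversion indicator. Summing gives $d+1=\sum_{i=0}^n\{bu_i\}$, so
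$$\sum_{i<n}(\tfrac12-\pi_i)=(n+1)I,\qquad I=\int_0^1(\tfrac12-\{bu\})f(u)\,du=\int_0^1\frac{\{bu\}(1-\{bu\})}{2b}\,(-f'(u))\,du.$$
The function $-f'$ is nonnegative and nonincreasing. Hence, for $b\ge n$,
$$I\ge\frac1{12b^2}\sum_{j=1}^b-f'(j/b)\ge\frac{f(1/b)}{12b}\ge\frac{n}{12eb}.$$
By Cauchy–Schwarz, $\Delta(b)\ge nI^2\ge n^3/(1100b^2)$. The last claim follows because $\Delta(b)\ge\Delta(2b)$ and $[n,2n]$ contains a power of two. ∎

## Appendix B: Lower Bounds for One Row of Scores

For a row $i$, write $R=R_i(X)$ and $r=|R|=n-i+1$. For a law $\Pi$ on decks, the optimal loss of this row is
$$\rho_i(\Pi)=\inf_{w>0}\ \mathbb E_\Pi\log\frac{\sum_{j\in R}w_j}{w_{X(i)}}\ \ge0.$$
A family of probability distributions $\nu(\cdot\mid X)$, each supported on $R_i(X)$, is *balanced* for $\Pi$ if $\mathbb E_\Pi\,\nu(j\mid X)=\Pi(X(i)=j)$ for every card $j$. We first introduce two lemmas. The first is the easy direction of maximum-entropy duality (see Berger et al., 1996).

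**Lemma 5.** *If $\nu$ is balanced for $\Pi$, then $\rho_i(\Pi)\ge\mathbb E_\Pi H(\nu(\cdot\mid X))$.*

*Proof.* Jensen's inequality gives $\log\sum_{j\in R}w_j\ge\sum_j\nu(j\mid X)\log w_j+H(\nu(\cdot\mid X))$. By balance, the first term on the right has the same expectation as $\log w_{X(i)}$. ∎

The second lemma supplies balanced families when $R$ contains a cyclic interval.

**Lemma 6.** *Let $P,Q$ be measures on $\mathbb Z_N$ of equal mass, with $\sum_a|P(a)-Q(a)|\le\tau$. Let $1\le l<N$, and suppose that any $l$ consecutive elements have $P$-mass at least $\beta>2\tau$. Then there is a Markov kernel $K$ with*
$$QK=P,\qquad \operatorname{supp}K(a,\cdot)\subseteq\{a,\dots,a+l\},\qquad K(a,j)\le\frac{P(j)}{\beta-2\tau}.$$

*Proof.* Take a circle whose length is the common mass. Starting from the same point, partition it in order into arcs of lengths $P(a)$, and also into arcs of lengths $Q(a)$. Corresponding endpoints differ by at most $\tau$.

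Given $a$, draw $U$ uniformly from its $Q$-arc and, independently, $V$ uniformly from $[\tau,\beta-\tau]$. Output the label of the $P$-arc containing $U+V$. If $a$ is drawn proportionally to $Q$, then $U$ and $U+V$ are uniform on the circle, so $QK=P$. The point $U+V$ lies after the start of the $P$-arc of $a$ and at most $\beta$ beyond its end, which gives the support condition. Its density is at most $1/(\beta-2\tau)$, which gives the last bound. ∎

## Appendix C: Proof of Theorem 1

In this appendix, $m\ge0$ is fixed and $n\to\infty$. Error terms may depend on $m$, but they are uniform in $b$ and in the row $i$. We put $\theta=n/b$ and $\eta=n^{-1/3}$.

### C.1 Reduction to One Step

Give the cards independent uniform points $x_j\in\mathbb R/\mathbb Z$, conditioned on the ordinary cards being in their cyclic order. Sorting by $x_j\in[0,1)$ gives $X\sim\mu_{n,m}$. The sorted points are uniform order statistics independent of $X$, so sorting by $y_j=\{bx_j\}$ gives a $b$-shuffle $Y$ of $X$.

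The gaps $g_a=\{x_a-x_{a-1}\}$, $a\in\mathbb Z_N$, are uniform on the simplex. The gap vector, the point $x_0$ and the jokers' points are independent, and these points are uniform. Call the gaps *regular* if $\big|\sum_{a\in I}g_a-|I|/N\big|\le\eta$ for every cyclic interval $I$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, this fails with probability at most $2e^{-N\eta^2/2}$. We also record the identity

$$\xi_a:=\mathbf 1[y_a<y_{a-1}]=\{bg_a\}+y_{a-1}-y_a.\tag{4}$$

Let $c(b)$ be the infimum of $\mathbb E[-\log p(X\mid Y)]$ over GPL kernels. Rows and inputs can be optimized separately. Thus, for any $\sigma$-field $\mathcal G$ that determines $Y$,

$$c(b)=\sum_i\mathbb E\,\rho_i(\mathrm{Law}(X\mid Y))\ \ge\ \sum_i\mathbb E\,\rho_i(\mathrm{Law}(X\mid\mathcal G)).\tag{5}$$

**Lemma 7.** *For the target $\mu_{n,m}$, the deck $X_s$ is uniform given the cyclic order of its ordinary cards. Consequently, step $\ell$ of any schedule has gain at most $h(b_\ell)-c(b_\ell)$.*

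*Proof.* Realize $X_s$ by sorting $z_j=\{2^sx_j\}$. The density of $z$ is proportional to the number of vectors $e\in\{0,\dots,2^s-1\}^n$ for which the ordinary points $(e_j+z_j)/2^s$ are in cyclic order. This number depends only on the linear order of the ordinary $z_j$. The law of $z$ is also invariant under common rotations, because the law of $x$ is. So the density depends only on the cyclic order of the ordinary $z_j$. All $n!$ orderings have the same volume, and the first claim follows.

Given this cyclic order at time $t_{\ell-1}$, the pair $(X_{t_{\ell-1}},X_{t_\ell})$ is a relabeled copy of $(X,Y)$ with $b=b_\ell$. Its conditional cross-entropy is therefore at least $c(b_\ell)$. ∎

### C.2 Smoothing by Jokers

For $0<\alpha<1$, let $M(\alpha)=\min\{1,3/\sqrt{m\alpha(1-\alpha)}\}$, with $M=1$ if $m=0$.

**Lemma 8.** *Let $z_1,\dots,z_m$ be independent and uniform on $[0,1)$. Let $B$ be the conditional law of $\#\{j:z_j<\alpha\}$ given all the $\{bz_j\}$, and put $B^*=\max_aB(a)$. Then $\mathbb EB^*\le M(\alpha)$. Moreover, if all sums of a sequence $(v_a)$ over intervals have absolute value at most $C$, then*
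$$\Big|\sum_aB(a)v_a\Big|\le CB^*.\tag{6}$$

*Proof.* The law $B$ is a convolution of Bernoulli laws with parameters
$$\pi_j=\big(\lfloor b\alpha\rfloor+\mathbf 1[\{bz_j\}<\{b\alpha\}]\big)/b.$$
It is log-concave, so its level sets are intervals. Writing $B(a)=\int_0^{B^*}\mathbf 1[B(a)>u]\,du$ gives Eq. (6).

We have $\mathbb E\pi_j=\alpha$ and $\operatorname{Var}\pi_j=\{b\alpha\}(1-\{b\alpha\})/b^2\le\alpha(1-\alpha)/b$. Hence $V=\sum_j\pi_j(1-\pi_j)$ has mean $v\ge m\alpha(1-\alpha)/2$. Its variance is at most $v/4$, so $\Pr(V<v/2)\le1/v$. By Fourier inversion,
$$B^*\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V\sin^2(t/2)}\,dt\le\sqrt{\frac{\pi}{8V}}.$$
For $v\ge1$ this gives $\mathbb EB^*\le1/v+1/\sqrt v\le2/\sqrt v$. For $v<1$ the bound $\mathbb EB^*\le2/\sqrt v$ is trivial. ∎

### C.3 Short Steps

**Lemma 9.** *Let $\varepsilon=\min\{1,30/\sqrt m\}$ and $n'=n-\lceil n/b+3\eta n\rceil$. Then*
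$$c(b)\ge\log n'!-n'\log\big(1+(1+2\theta)\varepsilon\big)-o(n).\tag{7}$$

*Proof.* Let $\mathcal G$ be generated by the gaps and all the $y_j$. Given $\mathcal G$, the digits $\lfloor bx_j\rfloor$ of card $0$ and of the jokers are independent and uniform. Let $G$ be the first ordinary card of $X$, so that $G=a$ when the origin lies in the gap ending at $x_a$. Relative to the ordinary points, the origin is uniform on $b$ equally spaced locations. Thus every cyclic interval $I$ satisfies

$$\Big|\Pr(G\in I\mid\mathcal G)-\sum_{a\in I}g_a\Big|\le1/b.\tag{8}$$

Fix $i\le n'$ and let $\alpha=i/n$.

*The entropy of $X(i)$.* Let $J$ count the jokers with $x_j<\alpha$. Given $\mathcal G$, it is independent of $G$ and has the law $B$ of Lemma 8. Let $P'$ be the conditional law of $G-J$, and put $\bar g_j=\sum_aB(a)g_{j+a}$. By Eqs. (6) and (8), $P'(j)\le\bar g_j+B^*/b$. Multiply by $P'(j)$, sum, and use $2P'\bar g\le P'^2+\bar g^2$ to obtain
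$$\sum_jP'(j)^2\le\sum_j\bar g_j^2+2B^*/b.$$
The law $B$ is independent of the gaps, and $\mathbb Eg_ag_{a'}=(1+\mathbf 1[a=a'])/(N(N+1))$. So the right side has mean at most $(1+M(\alpha))/N+2M(\alpha)/b$.

With probability $1-O(\eta)$, the $i$-th smallest point is within $\eta$ of $\alpha$ (by DKW) and no joker is. In that case $X(i)=G-J+i-1$. By Fano's inequality, $H(X(i)\mid\mathcal G)\ge H(G-J\mid\mathcal G)-o(1)$. Now $H(P')\ge-\log\sum_jP'(j)^2$ and Jensen's inequality give

$$H(X(i)\mid\mathcal G)\ge\log n-\log\big(1+(1+2\theta)M(\alpha)\big)-o(1).\tag{9}$$

*A balanced family.* Let $P$ be the law of $X(i)$ given $\mathcal G$. Each $P(j)$ has mean $1/n$. So, with probability $1-O(n^{-2/3})$, the gaps are regular and the jokers have total $P$-mass at most $\eta$. Work on this event.

If $X(i)$ is ordinary, it equals $G+i-1-a$ for some $0\le a\le m$. Given a window of $r-m-1$ consecutive ordinary cards, there is therefore an interval of $r-2m-1$ values of $G$ that force $X(i)$ to be a joker or to lie in the window. By Eq. (8), for large $n$ the window has $P$-mass at least
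$$r/n-1/b-3\eta\ \ge\ \beta:=(n'-i+1)/n.$$

Apply Lemma 6 with both measures equal to $P$ restricted to the ordinary cards, $\tau=0$ and $l=r-m-1$. Set $\nu(\cdot\mid X)=K(X(i),\cdot)$ if $X(i)$ is ordinary, and let $\nu(\cdot\mid X)$ be the point mass at $X(i)$ otherwise. Since $R$ contains at least $r-m$ ordinary cards, $\nu$ is supported on $R$, and it is balanced. Lemma 5 gives
$$\rho_i\ge\sum_{j\text{ ordinary}}P(j)\log\frac1{P(j)}+\log\beta.$$

Off the event, this inequality fails by at most $\log n$, because $\rho_i\ge0$. By concavity, the omitted joker terms of $H(P)$ have mean at most $m(\log n)/n$. Hence

$$\mathbb E\rho_i\ge H(X(i)\mid\mathcal G)+\log\frac{n'-i+1}{n}-o(1).\tag{10}$$

For large $n$ we have $n'\ge n/3$. Since $\int_0^1M\le3\pi/\sqrt m$, the average of $M(i/n)$ over $i\le n'$ is then at most $\varepsilon$. Substitute Eq. (9) into Eq. (10), sum over $i\le n'$, and apply Jensen's inequality and Eq. (5). ∎

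### C.4 Long Steps

When $b\gg n$, the error $o(n)$ in Eq. (7) may exceed $\Delta(b)$. We need an estimate whose error scales like $\theta^2n$.

Assume $b\ge2n$, fix $Y$, and let $\Pi=\mathrm{Law}(X\mid Y)$. Let $\zeta(X)$ indicate that $X(1)$ precedes $X(n)$ in $Y$, and put $D=d+\zeta$. The number $D$ counts cyclic descents. It is the same for all $n$ cuts of $X$, and exactly $D$ of these cuts have $\zeta=1$. The target is invariant under cuts, so by Eq. (1) their posterior weights are proportional to $b-D+n\zeta$.

Let $\Pi^0$ be the average of $\Pi$ over cuts. We have shown that

$$\Pi=\Pi^\theta,\qquad\text{where }\ \Pi^u(X)=\Pi^0(X)\big(1+u\varphi(X)\big),\quad\varphi=\zeta-D/n\in[-1,1].\tag{11}$$

**Lemma 10.** *For $0\le u\le\frac12$ and every row, $\Pi^u$ has a balanced family with $\nu(j\mid X)\le6/r$.*

*Proof.* The case $r=1$ is trivial. Otherwise, condition on the cyclic order of all $n$ cards. Then $X(i)$ takes each value with probability in $[\frac1{2n},\frac3{2n}]$, and $R$ consists of the $r$ consecutive cards starting at $X(i)$. Lemma 6 with $l=r-1$, $\tau=0$ and $\beta=(r-1)/(2n)$ gives $\nu\le3/(r-1)\le6/r$. ∎

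Jokers let us do much better on most rows. Fix $\delta=10^{-6}$, and call row $i$ *central* if $\alpha=i/n\in[\delta,1-\delta]$. Let $P$ be the law of $X(i)$ under $\Pi^{1/2}$, and put $\sigma^2=n\sum_jP(j)^2-1$. Both depend on $Y$.

**Lemma 11.** *For central rows, $\mathbb E\sigma^2\le M(\alpha)+o(1)$.*

*Proof.* Let $X^j$ be the cut of $X$ that puts card $j$ in position $i$, and let $\bar\varphi_j=\mathbb E[\varphi(X^j)\mid Y]$. By Eq. (11), $P(j)=(1+\bar\varphi_j/2)/n$, so $\sigma^2=\frac1{4n}\sum_j\bar\varphi_j^2$. Jokers contribute $O(1/n)$. It suffices to show that $\mathbb E\bar\varphi_j^2\le4M(\alpha)+o(1)$ for ordinary $j$.

Let $\mathcal F$ be generated by the ordinary cards' points $x_a$ and the jokers' values $y_a$. It determines $Y$. Let $J$ count the jokers on the arc from $x_j-\alpha$ to $x_j$. The jokers' offsets from $x_j$ are independent, uniform, and independent of the ordinary points. So the law $B$ of $J$ given $\mathcal F$ is as in Lemma 8, and it is independent of the gaps.

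Put $l=j-i+1$. With probability $1-O(\eta)$, the gaps are regular and no joker is within $2\eta$ of $x_j-\alpha$. The ordinary cards $l-1,\dots,l+m$ then all lie within $2\eta$ of that point. It follows that $X^j$ begins with $l+J$ and ends with $l+J-1$, so $\zeta(X^j)=\xi_{l+J}$.

Deleting a card changes the number of cyclic descents by at most one. By Eq. (4), $D$ is therefore within $m$ of $\sum_a\xi_a=\sum_a\{bg_a\}$. Put $f_a=\{bg_a\}-\frac1N\sum_{a'}\{bg_{a'}\}$. Using Eq. (4) again, we obtain
$$\mathbb E[\varphi(X^j)\mid\mathcal F]=\sum_aB(a)f_{l+a}+\sum_aB(a)(y_{l+a-1}-y_{l+a})+\mathrm{err},\qquad\mathbb E\,\mathrm{err}^2=o(1).$$

The $f_a$ are exchangeable, bounded by $1$ in absolute value, and sum to zero. Thus $\mathbb Ef_af_{a'}\le0$ for $a\ne a'$, and the first sum has second moment at most $\mathbb E\sum_aB(a)^2\le M(\alpha)$. By Eq. (6), the second sum has absolute value at most $B^*\le1$, so its second moment is also at most $M(\alpha)$. Conditioning on $Y$ does not increase second moments, and the claim follows. ∎

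**Lemma 12.** *If $m\ge10^{68}$ and $n$ is large, then $c(b)\ge\log n!-102\,\delta\,\theta^2n$ for all $b\ge2n$.*

*Proof.* For a distribution $\nu$ on $R$, put
$$\chi(\nu)=r\sum_{j\in R}(\nu(j)-1/r)^2=r\sum_{j\in R}\nu(j)^2-1.$$
Then $H(\nu)\ge\log r-\chi(\nu)$. We first build balanced families for $\Pi^{1/2}$ with small $\chi$, and then transfer them to $\Pi$.

*A central row with $\sigma\le\delta^2$.* In this part, probabilities and expectations refer to $\Pi^{1/2}$ with $Y$ fixed. Each card occupies each position with probability in $[\frac1{2n},\frac3{2n}]$. For a joker $j$, set
$$\nu(j\mid X)=\mathbf 1[j\in R]\,\frac{P(j)}{\Pr(j\in R)}\le\frac3r.$$
This has mean $P(j)$. Let $\lambda(X)\ge1-3m/r>0$ be the mass not yet assigned. Let $A$ be the first ordinary card among $X(i),\dots,X(n)$, and put $Q(a)=\mathbb E[\lambda\,\mathbf 1[A=a]]$. On the ordinary cards, $Q$ and $P$ have equal mass, and
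$$\sum_a|Q(a)-P(a)|\le\mathbb E(1-\lambda)+\Pr(X(i)\text{ is a joker})\le\tau:=3m/n.$$

The total variation distance from $P$ to the uniform law is at most $\sigma/2$. So any $r-m-1$ ordinary cards have $P$-mass at least $\beta=(r-m-1)/n-\delta^2/2$. Since $r\ge\delta n$, we have $\beta-2\tau\ge\frac rn(1-\delta/2-o(1))$.

Take $K$ from Lemma 6 with $l=r-m-1$, and set $\nu(j\mid X)=\lambda(X)K(A,j)$ for ordinary $j$. Then $\nu$ is supported on $R$ and balanced. Using $\mathbb E\nu(j\mid X)^2\le P(j)\max_X\nu(j\mid X)$, for large $n$ we get
$$\mathbb E\chi(\nu)\le\frac{r\sum_jP(j)^2}{\beta-2\tau}+\frac{9m}{2n}-1\le\frac{1+\delta^4}{1-\delta/2}-1+o(1)\le\delta.$$

*All other cases.* Use Lemma 10, which gives $\chi\le5$. Our choice of $m$ ensures $M(\alpha)\le\delta^5/2$ on central rows. By Lemma 11 and Markov's inequality, such a row has $\sigma>\delta^2$ with probability at most $\delta$. There are at most $2\delta n+2$ other rows. Thus

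$$\sum_i\mathbb E_Y\,\mathbb E_{\Pi^{1/2}}\chi(\nu)\le17\,\delta n.\tag{12}$$

*Transfer to $\Pi$.* The uniform distribution $\nu_0$ on $R$ is balanced for $\Pi^0$, by invariance under cuts. Since $\Pi=(1-2\theta)\Pi^0+2\theta\,\Pi^{1/2}$, the convex combination
$$\nu'=\frac{(1-2\theta)\,\Pi^0(X)\,\nu_0+2\theta\,\Pi^{1/2}(X)\,\nu}{\Pi(X)}$$
is balanced for $\Pi$. We have $\nu'-\nu_0=2\theta\,(\Pi^{1/2}/\Pi)(\nu-\nu_0)$, and Eq. (11) gives $\Pi^{1/2}/\Pi\le\frac32$. Hence
$$\mathbb E_\Pi\chi(\nu')\le6\theta^2\,\mathbb E_{\Pi^{1/2}}\chi(\nu).$$
Lemma 5 and Eqs. (5) and (12) complete the proof. ∎

### C.5 Completing the Proof

Take $m_0=10^{68}$, so that $\varepsilon\le10^{-7}$. By Lemma 7, it suffices to show that $c(b)-h(b)\ge10^{-4}\,n\min\{1,\theta^2\}$ for all $b$ once $n$ is large.

*Case $\theta\ge100$.* Here $1+(1+2\theta)\varepsilon\le\theta/50$. Also $n'!\ge(n'/e)^{n'}\ge(n/9)^{n'}$, so Eq. (7) gives $c(b)\ge n'\log(5b)-o(n)$. Since $(n-n')\log b\le n/e+o(n)$ and $h(b)\le n\log b$,
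$$c(b)-h(b)\ge\Big(\frac{\log5}3-\frac1e-o(1)\Big)n\ge\frac n{10}.$$

*Case $\frac12\le\theta\le100$.* Here $n-n'=O(n^{2/3})$, so Eq. (7) gives $c(b)\ge\log n!-400\varepsilon n-o(n)$. By Lemma 4,
$$c(b)-h(b)\ge\Big(\frac1{4400}-4\cdot10^{-5}-o(1)\Big)n\ge10^{-4}n.$$

*Case $\theta\le\frac12$.* Lemmas 4 and 12 give
$$c(b)-h(b)\ge\Big(\frac1{1100}-102\,\delta\Big)\theta^2n\ge10^{-4}\theta^2n.$$

The matching upper bound on the infimum is the first reference value in Section 3.2. ∎

## Appendix D: Proof of Theorem 2

Here $m=0$. For $b=2^j$ we have
$$\gamma(j+1)-\gamma(j)=1-\frac1{2b}\log_2\binom{2b}b.$$
These increments are positive, and they are nonincreasing because $\binom{4b}{2b}\ge\binom{2b}b^2$. So $\gamma$ is increasing and concave, with $\gamma(0)=0$ and $\gamma(1)=\frac12$. Also $\gamma\le\log_2e$, since $b!\ge(b/e)^b$.

**Lower bound.** Let $t^*=\lceil\log_2n\rceil$. We use three estimates on gains.

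(i) *Every step gains at most $Cn$, for an absolute constant $C$.* Use Eq. (7) with $\varepsilon=1$. For $b\le n$ it gives $c(b)\ge n'\log(b/36)-o(n)\ge n\log b-O(n)$. For $b\ge n$ it gives $c(b)\ge\log n!-O(n)$. Now apply Lemma 7.

(ii) *A step of fixed length $j$ gains at most $n\gamma(j)\log2+o(n)$.* Let $b=2^j$ and condition on the $\sigma$-field $\mathcal G$ of Lemma 9. If the gaps are regular, $X$ is uniform on $b$ cuts spaced $n/b+O(\eta n)$ apart. In all but $O(\eta n)$ rows, $R$ then contains exactly $\lceil br/n\rceil$ of the $b$ possible values of $X(i)$, namely the true value and those that follow it cyclically. The uniform distribution on these values is balanced. Lemma 5 gives
$$c(b)\ge\sum_{r=1}^n\log\lceil br/n\rceil-o(n)=\frac nb\log b!-o(n).$$
The claim follows from $h(b)\le n\log b$ and Lemma 7.

(iii) *The steps that start at time $t^*$ or later gain at most $n/2$ in total.* A step between times $s<t$ has cross-entropy at least
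$$H(X_s\mid X_t)=h(2^{t-s})+H(X_s)-H(X_t).$$
So it gains at most $H(X_t)-H(X_s)$. These bounds telescope. Since $H(X_s)\ge h(2^s)$, their sum is at most $\Delta(2^{t^*})\le n/2$.

Now fix an integer $L$. At most one step straddles $t^*$. Among the steps that end by $t^*$, at most $t^*/L$ are longer than $L$. The others number at most $\min\{k,t^*\}$, and their lengths sum to at most $t^*$. By (i)–(iii) and the concavity and monotonicity of $\gamma$, the total gain is at most
$$n\log2\cdot k\,\gamma(t^*/k)+Cn\,t^*/L+o(n\log n).$$
Divide by $\log n!\sim nt^*\log2$, let $n\to\infty$, and then let $L\to\infty$. The limit is $\Phi(\kappa)$. The error terms do not depend on $k$, and $k\gamma(t^*/k)\le t^*/2$ for all $k$. This also proves the lower bound for unlimited steps.

**Upper bound.** For $\kappa=0$, use equal scores. Otherwise, fix $0<\omega<1$ and put $S=\lfloor(1-\omega)\log_2n\rfloor$. Divide $[0,S]$ into $k'=\lfloor\min\{\kappa,1\}S\rfloor$ steps whose lengths differ by at most one. These lengths are bounded, and $k'+1\le k$ for large $n$.

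Consider one step, between times $s<t\le S$, and let $b=2^{t-s}$. Realize $X_s$ and $X_t$ by sorting $\{2^sx_a\}$ and $y_a=\{2^tx_a\}$. This gives the correct joint law, because the density of $(\{2^sx_a\})_a$ depends only on the order of its coordinates (see Lemma 7). Put $e_a=\lfloor2^tx_a\rfloor$. Then $X_s$ is obtained from $X_t$ by stably sorting the cards by $e_a\bmod b$.

The indicators $\xi_a=\mathbf 1[y_a<y_{a-1}]$ are determined by $X_t$. By Eq. (4) with $2^t$ in place of $b$, their sum is $2^t$ exactly when all gaps are below $2^{-t}$. In that case $e_a\equiv e_{a-1}+\xi_a\pmod{2^t}$, so $X_t$ determines the $e_a$ up to a common shift. It therefore determines $b$ ordered piles, and $X_s$ is one of their $b$ cyclic concatenations.

Call $X_t$ *good* if this occurs and all pile sizes are within $\eta n$ of $n/b$. Some gap is at least $2^{-t}$ with probability at most $n(1-2^{-t})^{n-1}$, and the sizes of the classes of $e_a\bmod b$ are multinomial. Hence $X_t$ is good with probability $1-o(1/\log n)$.

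On a good input, give weight $1$ in row $i$ to the $b$ cards that occupy position $i$ in the candidate decks, and weight $n^{-2}$ to the others. Each row costs at most $\log(b+1)$, and all but $O(\eta n)$ rows cost at most $\log(\lceil br/n\rceil+1/n)$. On other inputs, use equal weights. The cross-entropy is at most $\frac nb\log b!+o(n)$. By Lemma 4, $h(b)=n\log b-O(\log n)$. The step therefore gains at least $n\gamma(t-s)\log2-o(n)$.

The total gain is at least
$$n\log2\cdot k'\gamma(S/k')-o(n\log n)=\big((1-\omega)\Phi(\kappa)-o(1)\big)\log n!.$$
If the schedule is required to reach mixing, append one very long step with equal scores, at arbitrarily small cost. Letting $\omega\to0$ finishes the proof. ∎

## Appendix E: Proof of Theorem 3

Since $b=2^{t_1}\ge2n$, every input $Y$ has positive probability. The objective separates over inputs and rows, so fix $Y$ and a row with $r\ge2$. By Eq. (11), the posterior law $P$ of $X(i)$ takes values in $[\frac1{2n},\frac3{2n}]$. When $X(i)=a$, the remaining set is $R(a)=\{a,\dots,a+r-1\}$. Put $W(a)=\sum_{j\in R(a)}w_j$. The row objective satisfies
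$$\sum_aP(a)\log\frac{W(a)}{w_a}\ \ge\ \frac1{2n}\sum_a\Big(\log\frac{w_{a+1}}{w_a}\Big)_+.$$
It is coercive modulo rescaling of $w$, so it has a minimizer.

For any minimizer, define the Markov kernel $K(a,j)=\mathbf 1[j\in R(a)]\,w_j/W(a)$. The first-order condition is $PK=P$. It follows that the minimum equals $\sum_aP(a)H(K(a,\cdot))$. By Lemmas 5 and 10, this is at least $\log(r/6)$.

View $K$ as a stationary chain that jumps forward around $\mathbb Z_n$ by a distance in $\{0,\dots,r-1\}$, and let $\bar d$ be the mean distance. The distance has entropy at least $\log(r/6)$. A nonnegative integer variable with mean $\bar d$ has entropy at most $\log(e(\bar d+1))$. Hence $\bar d+1\ge r/(6e)$.

By stationarity, every edge $(j,j+1)$ is crossed with the same probability, which must be $\bar d/n$. A jump that crosses this edge starts at some $a$ with $j\in R(a)$ and ends in $R(j)\setminus\{j\}$. Therefore
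$$\frac{\bar d}n\le\sum_aP(a)K(a,j)\,\frac{W(j)-w_j}{w_j}=P(j)\Big(\frac1{K(j,j)}-1\Big).$$
Since $P(j)\le\frac3{2n}$, we get $1/K(j,j)\ge\frac23(\bar d+1)\ge r/(9e)$, and so $K(j,j)\le25/r$. This bound is trivial for $r=1$.

By Eq. (2), the probability of a given rotation is a product of one such diagonal entry from each row. It is at most $25^n/n!$, and there are $n$ rotations. ∎

## Appendix F: Limitations

Theorems 1 and 2 are asymptotic. The constant $m_0=10^{68}$ is not optimized, so Theorem 1 says nothing at practical deck sizes. Theorem 3 is non-asymptotic, but it requires a long last step and concerns sampling, not greedy or beam-search decoding. All results concern the population loss (3), the riffle shuffle, and the GPL family (2). They do not conflict with the experiments of Zhang et al., in which each instance is labeled by a single permutation.
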